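# Sharp Sample Complexity of Deep Ritz Methods for Semilinear Elliptic Equations on High-Dimensional Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error bounds for the deep Ritz method with unstructured data require a number of samples that is exponential in the dimension $d$. We determine when this is necessary for the monotone equation $-\Delta u+f(u)=g$ with a Robin or Neumann condition on a convex domain, scaled to have Poincaré constant at most one. If $g\in L^p$ with $p>2$ and the boundary term has bounded weight, then $d^{O(1/\delta^2)}$ uniform samples give energy error $\delta$ on every such domain in high dimension. The data need no smoothness and no Barron structure. The $\mathrm{ReLU}^2$ network has quasi-polynomial size, and only its output layer is trained. At $p=2$ the worst-case complexity jumps to $\exp(d^{2/3+o(1)})$, and uniform sampling needs exponentially many points. On the cube, a Robin parameter of order $d^{-1/2}$ also restores exponential complexity. Both upper bounds are matched by lower bounds valid for all algorithms.

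**AMS subject classifications:** 35J61, 65N15, 65Y20, 68T07, 52A23

**Key words:** Semilinear elliptic equations, deep Ritz method, curse of dimensionality, convex domains, Neumann eigenvalues.

## 1. Introduction

The cost of mesh-based solvers for elliptic equations grows exponentially with the dimension, and neural network solvers were introduced largely to avoid this growth. The deep Ritz method (DRM) [10] minimizes a Monte Carlo approximation of the energy over a class of networks. Its analysis has followed two lines. Under Sobolev regularity one obtains rates $n^{-O(1/d)}$ in the sample size $n$, with constants that depend on the domain [9, 17, 23]. Bounds polynomial in $d$ are known when the data have Barron structure [18], and polynomial-size approximations exist when the data are themselves given by small networks [3]. Monte Carlo methods such as [2] compute the solution at one point at polynomial cost, but need new samples for each point.

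Chen et al. [7] study the DRM for $-\Delta u+f(u)=g$, where $f$ is monotone, $g$ is merely in $L^p$ with $p\ge2$, and the boundary condition has a Robin parameter $\varepsilon$. They report experiments in which the method appears to escape the curse of dimensionality. Their proved rate, however, is $n^{-O(1/d)}$, which says nothing until $n$ is exponential in $d$. This leaves open whether the curse is really present for such data.

We answer this question for convex domains. The answer depends on the two parameters $p$ and $\varepsilon$ of [7].

- For $p>2$ and a boundary term of bounded weight, the sample complexity at accuracy $\delta$ is $d^{O(1/\delta^2)}$. The order of the exponent is optimal.
- For $p=2$, the worst case over convex domains is $\exp(d^{2/3+o(1)})$ at fixed accuracy. It is attained with importance sampling and cannot be attained with uniform sampling. Behind this is a bound on the number of low Neumann eigenvalues of a convex body, sharp up to logarithms in the exponent.
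- On the cube, the complexity for $p>2$ is polynomial when $\varepsilon=O(1/d)$ and exponential when $\varepsilon\ge d^{-1/2}$.

The closest earlier results concern the approximation of functions. Bounds of the form $d^{O(1/\delta^2)}$ are known for Sobolev embeddings on the torus [14]. Bizeul and Klartag [4] obtain them for the regression of Lipschitz functions under log-concave measures whose polynomial approximation rate is Gaussian. A general convex domain offers neither a Fourier basis nor that rate, and the DRM also needs control of gradients and traces. We use instead the heat-flow calculus of Klartag and Putterman [13], a heat kernel bound at typical points, and a network built from Eldan's stochastic localization [11].

Section 2 states the problem, and Section 3 defines the estimator and splits its error. Section 4 gives the main theorems, followed by the estimates they use. Section 5 proves the lower bounds, and Section 6 discusses limitations. The network construction is in Appendix A.

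## 2. Preliminaries and notations

For $\varepsilon\in[0,\infty)$ we consider
$$
\begin{cases}-\Delta u+f(u)=g&\text{in }\Omega,\\ \partial_nu+\varepsilon(u-h)=0&\text{on }\partial\Omega.\end{cases}\tag{2.1}
$$
Let $\mu=dx/|\Omega|$ on $\Omega$ and $\sigma=\varepsilon\,ds/|\Omega|$ on $\partial\Omega$. Unmarked norms and inner products are those of $L^2(\mu)$, and $H^1$ is normalized in the same way. A subscript indicates another measure. For tensors, $|\cdot|$ is the Hilbert–Schmidt norm. The letters $C,c$ denote positive universal constants.

**Assumption 2.1.**

- $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, open and convex, has barycenter $0$, and satisfies $\operatorname{Var}_\mu v\le\|\nabla v\|^2$ on $H^1$.
- $f$ is Lipschitz, $f(0)=0$, and $\alpha\le f'\le L$ a.e., where $\alpha\ge0$ and $\alpha+\varepsilon>0$.
- $\|g\|_{L^p(\mu)}\le1$ for some $p\in[2,\infty]$, and $|h|\le1$.

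The Poincaré inequality only fixes the unit of length. It holds on $(-1,1)^d$. By the recently proved Kannan–Lovász–Simonovits conjecture [5], it holds on a universal dilate of every convex body with covariance at most $I$. Our proofs do not use [5].

Let $F(y)=\int_0^yf$ and define
$$
\|v\|_a^2=\|\nabla v\|^2+\alpha\|v\|^2+\|v\|_\sigma^2,\qquad \|v\|_*^2=\|\nabla v\|^2+L\|v\|^2+\|v\|_\sigma^2 .
$$
With $r=\operatorname{dist}(0,\partial\Omega)$, put
$$
\lambda=\inf_{v\neq0}\frac{\|v\|_a^2}{\|v\|^2}>0,\qquad \beta=\frac{\varepsilon d}{r},\qquad \kappa=1+L+\beta+\sqrt{\beta/\lambda}.
$$
Thus $\|v\|_{H^1}^2\le(1+\lambda^{-1})\|v\|_a^2$. We call $\beta$ the weight of the boundary term. It equals $\sigma(\partial\Omega)$ for cubes and balls. For an accuracy $\delta\in(0,1/2]$ set
$$
\Lambda=\frac{\kappa^2}{\delta^2},\qquad \ell_0=\log\frac{d\kappa(1+\lambda^{-1})}{\delta},\qquad \ell=\frac{\ell_0}{1-2/p}\quad(p>2).
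$$

Assumption 2.1 implies $\operatorname{Cov}\mu\le I$. We use the following known facts, where $Z$ is a standard Gaussian vector.

**(K1)** $|x|\le R:=d+1$ on $\Omega$, and $\mu(|x|>t\sqrt d)\le Ce^{-ct}$ [6].

**(K2)** The Gaussian width $\mathfrak w=\mathbb E\sup_{x\in\Omega}x\cdot Z$ is at most $Cd\log^2d$. This is [22] for isotropic bodies, and linear contractions do not increase the width.

**(K3)** A log-concave probability measure on $\mathbb R^d$ has Poincaré constant at most $\psi\|\operatorname{Cov}\|_{\rm op}$, where $1\le\psi\le C\log d$ [12]. If its density is $e^{-t|x|^2/2}$ times a log-concave function, the constant is at most $1/t$ [1].

Networks have activation $\mathrm{ReLU}^2(y)=\max(y,0)^2$, depth $\mathcal D$ and width $\mathcal W$, as in [7]. Such networks compute squares, products and the identity exactly. Hence a program of $S\ge d$ additions, multiplications and $\mathrm{ReLU}^2$ evaluations is a network with $\mathcal D,\mathcal W\le CS$. A $C^1$ quadratic spline with $k\ge1$ knots costs $O(k)$ operations.

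## 3. Model construction

The weak solution $u$ of (2.1) is the unique minimizer over $H^1$ of
$$
\mathcal L(v)=\int\big(|\nabla v|^2+2F(v)-2gv\big)\,d\mu+\int(v^2-2hv)\,d\sigma .
$$
It satisfies
$$
\langle\nabla u,\nabla e\rangle=\langle g-f(u),e\rangle+\langle h-u,e\rangle_\sigma,\qquad e\in H^1.\tag{3.1}
$$
Expanding $\mathcal L$ at $u$ gives
$$
\|v-u\|_a^2\le\mathcal L(v)-\mathcal L(u)\le\|v-u\|_*^2.\tag{3.2}
$$

**Lemma 3.1.** *Let $[e]^2=\|e\|^2+\frac2d\big\||x|e\big\|\,\|\nabla e\|$. For all $e\in H^1$,*
$$
\|e\|_\sigma^2\le\beta[e]^2,\qquad \|e\|_*^2\le3\kappa\|e\|_{H^1}^2,\qquad|\langle\nabla u,\nabla e\rangle|\le4\kappa[e].
$$
*If $\varepsilon=0$, one may replace $[e]$ by $\|e\|$. Moreover, if $b\ge1$ and $u^b$ is $u$ truncated to $[-b,b]$, then*
$$
\|u\|\le\kappa(1+\lambda^{-1}),\qquad\|u-u^b\|\le\lambda^{-1}(\|u\|/b)^{1-2/p}.
$$

*Proof.* Since $x\cdot n\ge r$ on $\partial\Omega$, the divergence theorem for $xe^2$ gives the first bound. In particular $\sigma(\partial\Omega)\le\beta$. By (K1), $[e]^2\le3\|e\|_{H^1}^2$, which gives the second.

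Testing (3.1) with $u$ yields $\|u\|_a\le\lambda^{-1/2}+\sqrt\beta$, and hence the bound on $\|u\|$. Testing with $f(u)$ and using $(h-u)f(u)\le L$ yields $\|f(u)\|^2\le\|f(u)\|+\beta L$, so $\|f(u)\|\le\kappa$. The right side of (3.1) is therefore bounded in absolute value by
$$
2\kappa\|e\|+(\lambda^{-1/2}+2\sqrt\beta)\sqrt\beta\,[e]\le4\kappa[e].
$$

Finally, testing with $z=u-u^b$ gives $\lambda\|z\|^2\le\|z\|_a^2\le\|g1_{|u|>b}\|\,\|z\|$. The inequalities of Hölder and Chebyshev complete the proof. □

We fix the hidden layers of a network $\Phi:\mathbb R^d\to\mathbb R^N$ and train its output layer:
$$
\mathcal N=\{\mathbf c\cdot\Phi:\ |\mathbf c|\le\mathcal B\}.
$$
Draw $X_1,\dots,X_n$ from a probability measure $\omega\mu$ and $Y_1,\dots,Y_n$ from a probability measure $\omega'\sigma$, all independently, with $\omega,\omega'>0$. Constant densities give the uniform sampling of [7]. Define
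$$
\widehat{\mathcal L}(v)=\frac1n\sum_{i=1}^n\frac{|\nabla v|^2+2F(v)-2gv}{\omega}(X_i)+\frac1n\sum_{i=1}^n\frac{v^2-2hv}{\omega'}(Y_i),\qquad \widehat u\in\operatorname*{argmin}_{\mathcal N}\widehat{\mathcal L}.\tag{3.3}
$$
The second sum is omitted when $\varepsilon=0$. Problem (3.3) is convex in $\mathbf c$.

**Lemma 3.2.** *We have*
$$
\mathbb E\|\widehat u-u\|_a^2\le\underbrace{\inf_{v\in\mathcal N}\|v-u\|_*^2}_{\mathcal E_{app}}+\underbrace{2\,\mathbb E\sup_{v\in\mathcal N}|\widehat{\mathcal L}(v)-\mathcal L(v)|}_{\mathcal E_{sta}}.
$$

*Proof.* For $v\in\mathcal N$, minimality gives $\mathcal L(\widehat u)\le\mathcal L(v)+2\sup_{\mathcal N}|\widehat{\mathcal L}-\mathcal L|$. Apply (3.2). □

## 4. Main results

### 4.1. Main theorems

In both theorems, $\Phi$, $\mathcal B$ and the sampling densities depend only on $\Omega$ and the numerical parameters. They do not otherwise depend on $f,g,h$.

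**Theorem 4.1.** *Let Assumption 2.1 hold with $p>2$, and let $d\ge\Lambda\ell^2$. There are a network $\Phi$ and a bound $\mathcal B$ with*
$$
N,\ \mathcal B\le e^{C\Lambda\ell},\qquad\mathcal D,\ \mathcal W\le\exp\big((\Lambda\ell)^C\big),
$$
*such that uniform sampling gives $\mathbb E\|\widehat u-u\|_a^2\le C\delta^2$ whenever*
$$
n\ge\Big(\frac{d\kappa(1+\lambda^{-1})}{\delta}\Big)^{\frac{C'}{1-2/p}\cdot\frac{\kappa^2}{\delta^2}}=e^{C'\Lambda\ell}.
$$
*Here $C'$ is universal. If $d<\Lambda\ell^2$, the same holds with $\Lambda^2$ in place of $\Lambda$.*

*Proof.* Theorem 4.3 gives $\mathcal E_{app}\le C\delta^2$ and $|\Phi|+|\nabla\Phi|\le e^{C\Lambda\ell}$ on $\overline\Omega$. Uniform sampling has $\omega=1$ and $\omega'\ge1/\beta$. After enlarging $\mathcal B$, Theorem 4.5 therefore gives $\mathcal E_{sta}\le e^{C\Lambda\ell}/\sqrt n$. Apply Lemma 3.2. The case $d<\Lambda\ell^2$ is identical. □

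Let $n^*(\delta)$ be the least number of point values of $g$ and $h$ with which some algorithm achieves $\mathbb E\|\widehat u-u\|_a^2\le\delta^2$ for all admissible $g,h$. The algorithm may be randomized and adaptive. Theorems 4.1 and 5.1 give the following.

**Corollary 4.1.** *Let $\Omega=(-1,1)^d$, $f(u)=u$, $p>2$ and $\delta\le c$, and let $d$ be large in terms of $p$. If $(1+\varepsilon d)/\delta\le d^{1/4}$, then*
$$
\log n^*(\delta)\asymp\frac{(1+\varepsilon d)^2}{\delta^2}\log d,
$$
*with constants depending only on $p$. If $\varepsilon\ge d^{-1/2}$, then $n^*(\delta)\ge e^{cd}$.*

For square-integrable sources we have

**Theorem 4.2.** *Let Assumption 2.1 hold with $p=2$. Put $\Theta=\kappa/\delta$ if $\varepsilon=0$, and $\Theta=\kappa^2/\delta^2$ otherwise. There are $\Phi,\mathcal B,\omega,\omega'$ such that $\mathbb E\|\widehat u-u\|_a^2\le C\delta^2$ whenever*
$$
\log n\ge C\big(\Theta\,d\log^2d\big)^{2/3}+C\ell_0 .
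$$

*Proof.* Let $T=120\Theta^2$, and let $\varphi_1,\dots,\varphi_N$ be the orthonormal Neumann eigenfunctions with eigenvalue at most $T$. Theorem 4.4 gives $\log N\le C(\Theta d\log^2d)^{2/3}$. The projection $w$ of $u$ on their span satisfies $\|\nabla w\|^2+T\|w-u\|^2\le\|\nabla u\|^2$. Lemma 4.1, with $\rho=R$ if $\varepsilon>0$, gives $\|w-u\|_*^2\le55\delta^2$.

The coefficient vector of $w$ has norm at most $\kappa(1+\lambda^{-1})$. Polynomials are networks and are dense in $H^1$. Choosing each $\Phi_j$ close enough to $\varphi_j$ thus gives $\mathcal E_{app}\le C\delta^2$.

As in weighted least squares [8], take $\omega\propto1+|\Phi|^2+|\nabla\Phi|^2$ and $\omega'\propto1+|\Phi|^2$. By Lemma 3.1, both normalizing constants are at most $C\kappa NT$. Theorem 4.5 then applies with $\log\mathcal B\le C(\log N+\ell_0)$, and Lemma 3.2 concludes. □

Together with Theorem 5.2, this gives the next result.

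**Corollary 4.2.** *Let $p=2$, $\varepsilon=0$, $f(u)=u$ and $d^{-1/2}\le\delta\le c$. With the supremum taken over the domains of Assumption 2.1,*
$$
c\,(d/\delta)^{2/3}\le\sup_\Omega\log n^*(\delta)\le C\,(d\log^2d/\delta)^{2/3}.
$$
*Algorithms restricted to uniform samples need $n\ge e^{cd}$ on some of these domains.*

### 4.2. Approximation error

The first lemma replaces elliptic regularity. It says that any operation which lowers the Dirichlet integral by enough produces a good trial function.

**Lemma 4.1.** *Let $\rho\ge0$ and $T\ge12(\Lambda+4\Lambda^2\rho^2/d^2)$. Suppose that $w\in H^1$ and $e=w-u$ satisfy*
$$
\|\nabla w\|^2+\tfrac T6\|e\|^2\le\|\nabla u\|^2+\delta^2,\qquad\big\||x|e\big\|\le\rho\|e\|+\delta/\Lambda.\tag{4.1}
$$
*Then $\|e\|_*^2\le55\delta^2$. If $\varepsilon=0$, the first condition and $T\ge12\Lambda$ suffice.*

*Proof.* Put $D=\|\nabla e\|^2+\frac T6\|e\|^2$. Expanding $\|\nabla w\|^2$ and using Lemma 3.1,
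$$
D\le8\kappa[e]+\delta^2\le17\delta^2+\Lambda[e]^2 .
$$
On the other hand,
$$
\Lambda[e]^2\le\Lambda\|e\|^2+\tfrac12\|\nabla e\|^2+2\Lambda^2d^{-2}\big\||x|e\big\|^2\le\tfrac12D+\delta^2 .
$$
Hence $D\le36\delta^2$ and $\Lambda[e]^2\le19\delta^2$. Since $L+\beta\le\Lambda$, we get $\|e\|_*^2\le D+\Lambda[e]^2\le55\delta^2$. For $\varepsilon=0$, use $\|e\|$ in place of $[e]$. □

Our main operation is Gaussian smoothing. Let $X\sim\mu$ be independent of $Z$, and let $\nu_s=e^{-V_s}dy$ be the law of $X+\sqrt sZ$. The function $V_s$ is smooth and convex, and its derivatives of order at least two are bounded. Put
$$
Q_sv(y)=\mathbb E[v(X)\mid X+\sqrt sZ=y],\qquad Q_s^*G(x)=\mathbb E\,G(x+\sqrt sZ),
$$
and let $K_s=Q_s^*Q_s$ and $A_s=-\Delta+\nabla V_s\cdot\nabla$. Both $Q_s$ and $Q_s^*$ contract $L^2$ and $L^\infty$ norms. Jensen's inequality and Gaussian integration by parts give
$$
\|\nabla Q_s^*G\|\le\min\big(\|\nabla G\|_{\nu_s},\ s^{-1/2}\|G\|_{\nu_s}\big).\tag{4.2}
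$$
Klartag and Putterman [13, Section 2] prove that $v_s=Q_sv$ satisfies
$$
\partial_sv_s=-A_sv_s-\tfrac12\Delta v_s,\qquad\|\nabla v_s\|_{\nu_s}\le\|\nabla v\|,\qquad\partial_s\|\nabla v_s\|_{\nu_s}^2\le-\|A_sv_s\|_{\nu_s}^2\tag{4.3}
$$
for bounded $v\in H^1$. Their Theorem 2.4 gives, for all $v\in H^1$ with $\|v\|=1$,
$$
\|Q_sv\|_{\nu_s}^2\ge e^{-s\|\nabla v\|^2}.\tag{4.4}
$$

**Lemma 4.2.** *For bounded $v\in H^1$, $\ \|\nabla Q_sv\|_{\nu_s}^2+s^{-1}\|v-K_sv\|^2\le\|\nabla v\|^2$.*

*Proof.* By (K3), $\|v-K_tv\|^2\le\mathbb E\operatorname{Var}(v(X)\mid X+\sqrt tZ)\le t\|\nabla v\|^2$, which tends to zero with $t$. By (4.3) and the heat equation, $\partial_tK_tv=-Q_t^*A_tv_t$. Therefore
$$
\|v-K_sv\|^2\le s\int_0^s\|A_tv_t\|_{\nu_t}^2\,dt\le s\big(\|\nabla v\|^2-\|\nabla v_s\|_{\nu_s}^2\big).\qquad\square
$$

The next lemma is the source of the polynomial bound. A convex body may have very many low eigenfunctions, but few of them are visible at a typical point.

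**Lemma 4.3.** *Let $s\le1$, and let $p_t$ be the kernel of $e^{-tA_s}$ with respect to $\nu=\nu_s$. Then $p_t(y,y)\ge1$, and*
$$
\int\log p_t(y,y)\,d\nu(y)\le2d\,e^{-t/16},\qquad t\ge4 .
$$

*Proof.* The first claim follows from $p_t(y,y)=\|p_{t/2}(y,\cdot)\|_\nu^2$. The measure $\nu$ is centered and has Poincaré constant at most $1+s\le2$. Write $H=\nabla^2V_s\ge0$.

*Step 1: a Poincaré inequality for vector fields.* Let $v$ be a smooth bounded vector field with bounded derivatives, and put $v^\flat=\nabla V_s\cdot v-\operatorname{div}v$. Integration by parts gives
$$
\int v\,d\nu=\int y\,v^\flat\,d\nu,\qquad\|v^\flat\|_\nu^2=\int\Big(\sum_{i,j}\partial_iv_j\,\partial_jv_i+v\cdot Hv\Big)d\nu .
$$
Thus $|\int v\,d\nu|^2\le2\|v^\flat\|_\nu^2$. Adding the variance of $v$,
$$
\|v\|_\nu^2\le4\int\big(|\nabla v|^2+v\cdot Hv\big)\,d\nu.\tag{4.5}
$$

*Step 2: decay of entropy.* Let $d\mathsf Y_t^y=-\nabla V_s(\mathsf Y_t^y)\,dt+\sqrt2\,dB_t$ with $\mathsf Y^y_0=y$, using the same Brownian motion for all $y$. Let $J_t$ be the Jacobian of $y\mapsto\mathsf Y_t^y$. The matrix field $M_t(y)=\mathbb E[J_t^{\top}J_t]$ is smooth and bounded, with bounded derivatives. By the Feynman–Kac formula,
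$$
\partial_tM=-A_sM-HM-MH,\qquad M_0=I .
$$
Applying (4.5) to its columns gives $\frac12\partial_t\|M_t\|_\nu^2\le-\frac14\|M_t\|_\nu^2$. Hence $\int\operatorname{tr}M_t\,d\nu\le\sqrt d\,\|M_t\|_\nu\le de^{-t/4}$. The Poincaré inequality for $y\mapsto\mathsf Y_t^y$ now gives
$$
\iint\mathbb E|\mathsf Y_t^y-\mathsf Y_t^{y'}|^2\,d\nu(y)\,d\nu(y')\le4de^{-t/4}.
$$
The log-Harnack inequality [1, Section 5.6] bounds the relative entropy between the laws of $\mathsf Y_1^z$ and $\mathsf Y_1^{z'}$ by $|z-z'|^2/4$. By joint convexity of relative entropy and invariance of $\nu$,
$$
\iint p_{t+1}\log p_{t+1}\,d\nu\,d\nu\le de^{-t/4}.\tag{4.6}
$$

*Step 3: from entropy to the diagonal.* We follow Gross's differentiation argument, with the local logarithmic Sobolev inequality in place of the global one. Salez [24] uses a local Poincaré inequality in a related way.

Fix $y$, and put $\pi_t=p_t(y,\cdot)$ and $\mathcal Z(t,q)=\log\int\pi_t^q\,d\nu$. Wang's Harnack inequality [1, Section 5.6] shows that $\pi_t\in L^q(\nu)$ for all finite $q$, so $\mathcal Z$ can be differentiated as in Gross's argument. Since $H\ge0$, the measure $\pi_t\nu$ satisfies $\operatorname{Ent}(\phi)\le t\int|\nabla\phi|^2\phi^{-1}\pi_t\,d\nu$ [1, Section 5.5]. Take $\phi=\pi_t^{q-1}$ with $q>1$, and use
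$$
\partial_t\int\pi_t^q\,d\nu=-q(q-1)\int\pi_t^{q-2}|\nabla\pi_t|^2\,d\nu .
$$
This gives
$$
(q-1)\partial_q\mathcal Z-\mathcal Z\le-\frac{t(q-1)}q\,\partial_t\mathcal Z .
$$
Consequently $q\mapsto\mathcal Z(qt,q)/(q-1)$ is nonincreasing. It is at most $\mathcal Z(t,q)/(q-1)$, which tends to $\int\pi_t\log\pi_t\,d\nu$ as $q\downarrow1$. At $q=2$ we obtain
$$
\log p_{4t}(y,y)\le\int\pi_t\log\pi_t\,d\nu .
$$
Integrate in $y$ and apply (4.6). □

**Lemma 4.4.** *Let $T\ge1$, $0<\eta\le1/2$ and $|v|\le1$. There is a network $\phi$ of depth and width at most $\exp\big((T+\log(d/\eta))^C\big)$ such that*
$$
\|\phi-K_{1/T}v\|_{H^1}\le\eta,\qquad|\phi|+|\nabla\phi|\le(dT/\eta)^C\ \text{ on }\overline\Omega .
$$

Appendix A proves this lemma. The size bound does not depend on how complicated $\partial\Omega$ is.

**Theorem 4.3.** *In the setting of Theorem 4.1, there are $\Phi$ and $\mathcal B$ with the stated size bounds such that $|\Phi|+|\nabla\Phi|\le\mathcal B$ on $\overline\Omega$ and $\mathcal E_{app}\le C\delta^2$.*

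*Proof.* *Parameters.* Let $\eta_*=\delta/(20\kappa R\Lambda)$. By Lemma 3.1 there is $b=e^{C\ell}$ with $\|u-u^b\|\le\eta_*$ for all admissible data. Put $\eta=\eta_*/b$. By (K1) there is $\rho\le\min(R,C\sqrt d\,\ell)$ with $\mu(|x|>\rho)\le\eta^{20}$. Set
$$
T=12(\Lambda+4\Lambda^2\rho^2/d^2),\qquad s=1/T,
$$
and drop the subscript $s$. We always have $T\le120\Lambda^2$, and $T\le C\Lambda$ if $d\ge\Lambda\ell^2$.

*A bounded spectral cutoff.* With $k=\lceil8\log(1/\eta)\rceil$, define
$$
m(\xi)=\sum_{j\ge k/2}\binom kj e^{-j\xi/(4T)}\big(1-e^{-\xi/(4T)}\big)^{k-j}\in[0,1].
$$
Hoeffding's inequality gives $m\ge1-\eta$ on $[0,T]$ and $m\le\eta$ on $[8T,\infty)$. Since $e^{-tA}$ is Markov, $m(A)$ has norm at most $3^k\le3\eta^{-9}$ on $L^\infty$. Considering $\xi\le T$ and $\xi>T$ separately,
$$
\xi m(\xi)^2+T(1-m(\xi))^2\le\xi+T\eta^2.\tag{4.7}
$$

*The trial function.* Put $v=u^b/b$, $G=m(A)Qv$, $v'=Q^*G$ and $w=bKv'$. Lemma 4.2, (4.2) and (4.7) give
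$$
\begin{aligned}
\|\nabla Qv\|_\nu^2+T\|v-Kv\|^2&\le\|\nabla v\|^2,\\
\|\nabla v'\|^2+T\|Kv-v'\|^2&\le\|\nabla Qv\|_\nu^2+T\eta^2,\\
\|\nabla Kv'\|^2+T\|v'-Kv'\|^2&\le\|\nabla v'\|^2 .
\end{aligned}
$$
Adding these and multiplying by $b^2$,
$$
\|\nabla w\|^2+\tfrac T3\|w-u^b\|^2\le\|\nabla u\|^2+T\eta_*^2 .
$$
Since $\|u-u^b\|\le\eta_*$ and $\frac43T\eta_*^2\le\delta^2$, the first condition of (4.1) holds. Also $|w-u^b|\le4b\eta^{-9}$, so $\|(w-u)1_{|x|>\rho}\|\le5\eta_*$, and the second condition holds. Thus $\|w-u\|_*^2\le55\delta^2$.

*Finite rank.* Let $t=16\log(18d\eta^{-20})\le C\ell$ and $E=\{y:\log p_t(y,y)\le1\}$. Lemma 4.3 gives $\nu(E^c)\le\eta^{20}/9$, so $\|1_{E^c}G\|_\nu\le\eta$. Let $\Pi$ be the spectral projection of $A$ on $[0,8T]$. Then $\|G-\Pi G\|_\nu\le\eta$, and hence $\|G-1_E\Pi G\|_\nu\le2\eta$.

For $y\in E$ and $G'\in L^2(\nu)$,
$$
|\Pi G'(y)|=\big|\langle p_{t/2}(y,\cdot),e^{tA/2}\Pi G'\rangle_\nu\big|\le M\|G'\|_\nu,\qquad M=2e^{4Tt}.
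$$
The contraction $1_E\Pi$ therefore has Hilbert–Schmidt norm at most $M$. It has $N\le M^2/\eta^2$ singular values above $\eta$, and the corresponding left singular vectors $G_j$ are bounded by $M/\eta$. These vectors do not depend on the data. For some $|\mathbf c|\le1$ we have $\|G-\sum_jc_jG_j\|_\nu\le3\eta$, so by (4.2)
$$
\Big\|w-b\sum_jc_jKQ^*G_j\Big\|_{H^1}\le3\eta_*\sqrt{1+T}.
$$

*Networks.* Apply Lemma 4.4 to $(\eta/M)Q^*G_j$ with accuracy $\eta^3/M^2$, and multiply the result by $M/\eta$. This gives $\Phi_j$ with $\|\Phi_j-KQ^*G_j\|_{H^1}\le\eta^2/M$. Hence $\|w-b\,\mathbf c\cdot\Phi\|_{H^1}\le6\sqrt T\eta_*$, and Lemma 3.1 gives $\|w-b\,\mathbf c\cdot\Phi\|_*\le C\delta$. All size bounds follow from $\log(M/\eta)\le CT\ell$. □

When $p=2$ the source may concentrate on atypical points, so every low eigenfunction must be counted.

**Theorem 4.4.** *The number $\mathrm N_\Omega(T)$ of Neumann eigenvalues of $\Omega$ in $[0,T]$ satisfies*
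$$
\log\mathrm N_\Omega(T)\le2\,\mathfrak w^{2/3}T^{1/3}\le C(d\log^2d)^{2/3}\,T^{1/3}.
$$

*Proof.* Let $\gamma_s$ be the density of $\sqrt sZ$. By (4.4),
$$
\mathrm N_\Omega(T)e^{-sT}\le\|Q_s\|_{\rm HS}^2=\int\frac{\int\gamma_s(y-x)^2d\mu(x)}{\int\gamma_s(y-x)\,d\mu(x)}\,dy\le\int\sup_{x\in\Omega}\gamma_s(y-x)\,dy .
$$
The last integral equals $\mathbb E\exp\sup_x\big(x\cdot Z/\sqrt s-|x|^2/(2s)\big)$. McMullen's inequality for the Wills functional [19, 26] bounds it by $\exp(\mathfrak w/\sqrt s)$. Take $s=(\mathfrak w/T)^{2/3}$ and use (K2). □

### 4.3. Statistical error

**Theorem 4.5.** *Let $\mathcal B\ge1$. If $|\Phi|^2+|\nabla\Phi|^2\le\mathcal B^2\omega$ on $\Omega$ and $|\Phi|^2\le\mathcal B^2\omega'$ on $\partial\Omega$, then $\mathcal E_{sta}\le C\kappa\mathcal B^4/\sqrt n$.*

*Proof.* The two quadratic terms of (3.3) are quadratic forms in $\mathbf c$. Their matrices are averages of independent matrices of Hilbert–Schmidt norm at most $\mathcal B^2$. Each has expected uniform deviation at most $\mathcal B^4/\sqrt n$.

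The linear terms average the vectors $g\Phi/\omega$ and $h\Phi/\omega'$, whose second moments are at most $\mathcal B^2$ and $\beta\mathcal B^2$. They contribute at most $2(1+\sqrt\beta)\mathcal B^2/\sqrt n$.

The remaining term is $F(\sqrt\omega\,y)/\omega$ evaluated at $y=\mathbf c\cdot\Phi/\sqrt\omega\in[-\mathcal B^2,\mathcal B^2]$. As a function of $y$ it vanishes at zero and is $L\mathcal B^2$-Lipschitz on this interval. Symmetrization and the contraction principle [15] bound its contribution by $CL\mathcal B^4/\sqrt n$. □

## 5. Lower bounds

In this section $f(u)=u$. If $u_\pm$ are the solutions for data $(g_\pm,h_\pm)$, then for every $\zeta\in H^1$,
$$
\langle g_+-g_-,\zeta\rangle+\langle h_+-h_-,\zeta\rangle_\sigma\le\|u_+-u_-\|_a\|\zeta\|_a.\tag{5.1}
$$
We construct random pairs of data that give the algorithm the same observations. Its worst-case mean square error is then at least $\frac14\mathbb E\|u_+-u_-\|_a^2$.

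### 5.1. Bounded data on the cube

**Theorem 5.1.** *Let $\Omega=(-1,1)^d$, so that $\beta=\varepsilon d$, and let $1\le k\le d$. Every algorithm using $n\le\frac13\binom dk$ point values has mean square error at least $c(1+\beta)^2/(k+\beta)$ for some smooth data with $|g|,|h|\le1$.*

*Proof.* Let $\mathcal T$ be the span of $\cos(\pi j\cdot x)$ and $\sin(\pi j\cdot x)$, where $j\in\{0,1\}^d$ has $k$ nonzero entries. Its dimension is $M=2\binom dk$. Each $\zeta\in\mathcal T$ is a trigonometric polynomial of degree at most one in each variable, so $\|\zeta\|_\sigma^2\le3\beta\|\zeta\|^2$. It follows that $\|\zeta\|_a^2\le11(k+\beta)\|\zeta\|^2$.

Let $\xi$ be Gaussian in $\mathcal T$ with covariance $I/M$. Then $\xi(x)$ is standard normal for each $x$. Take $g=h=\tanh\xi$. Conditionally on the observations and on the algorithm's randomness, $\xi=\xi_0+\xi_1$. Here $\xi_0$ is the projection of $\xi$ on the span of the queried functionals, and $\xi_1$ is centered Gaussian. Also $\mathbb E\|\xi_0\|^2\le n/M\le1/6$. The fields $\xi_\pm=\xi_0\pm\xi_1$ have the same law and give the same observations.

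Draw $x$ independently from $(\mu+\sigma)/(1+\beta)$. Then $\mathbb E\xi_0(x)^2\le1/2$, so $\mathbb E\xi_1(x)^2\ge1/2$. Both $\xi_\pm(x)$ are standard normal. Hence the event $\max|\xi_\pm(x)|\le C$ carries at least half of $\mathbb E\xi_1(x)^2$, and
$$
\mathbb E\big[(\tanh\xi_+(x)-\tanh\xi_-(x))\,\xi_1(x)\big]\ge c .
$$
Take $\zeta=\xi_1$ in (5.1) and apply the Cauchy–Schwarz inequality. □

For the first lower bound of Corollary 4.1, take $k=\lfloor c'(1+\beta)^2/\delta^2\rfloor$ with $c'$ small. Then $1+\beta\le k\le\sqrt d$ for small $\delta$, and $\binom dk\ge d^{k/2}$. For the second, take $k=\lfloor d/2\rfloor$.

### 5.2. Square-integrable data on a polytope

**Theorem 5.2.** *Let $d\ge16$, $1\le k\le d/4$, $\varepsilon=0$ and $p=2$. There is a polytope satisfying Assumption 2.1 with the following properties.*

(i) *It has at least $2^k$ Neumann eigenvalues below $C(1+k^3/d^2)$.*

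(ii) *Every algorithm using $n\le2^{k-1}$ point values has worst-case mean square error at least $c/(1+k^3/d^2)$.*

(iii) *The same error bound holds for algorithms using $n\le\frac12e^{d/16}$ uniform samples.*

*Proof.* Put $d'=d-k-1\ge d/2$ and consider
$$
\Big\{(x,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^{d'}:\ x>0,\ \ |y|_\infty<1+\frac xk,\ \ |z|_\infty<1-\frac{2x}{d'}\Big\}.
$$
A uniform point has the form $\big(x,(1+x/k)U,(1-2x/d')U'\big)$. The three variables are independent, $U$ and $U'$ are uniform on cubes, and $x$ has the log-concave density $\varrho\propto(1+x/k)^k(1-2x/d')^{d'}$. We have $(\log\varrho)'\le-1$ everywhere and $(\log\varrho)'\ge-4$ on $(0,d'/4]$. In particular $\mathbb P(x>t)\le e^{-t}$.

The law of $(x,U,U')$ has Poincaré constant at most $C$, and the parametrization has derivative of operator norm at most $C(1+x)$. Every $1$-Lipschitz function on the polytope therefore has variance at most $C$. For log-concave measures this bounds the Poincaré constant by a universal constant [21]. A translation and a universal dilation give Assumption 2.1 and change only the constants below.

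Let $\chi$ be a tent function on $[d'/4-1,d'/4]\subset[d/16,\infty)$. Let $\mathcal T$ consist of the functions $\chi(x)\phi(U)$, where $\phi$ lies in the span of $\prod_{i\in I}\sin(\pi U_i/2)$, $I\subset\{1,\dots,k\}$. Then $\dim\mathcal T=2^k$. We have $\int\chi'^2\varrho\le C\int\chi^2\varrho$ and $\mathbb E|\nabla\phi|^2\le Ck\,\mathbb E\phi^2$. On the support of $\chi$, the map $(x,y)\mapsto U$ has derivative of operator norm at most $Ck/d$. Hence
$$
\|\zeta\|_a^2\le C(1+k^3/d^2)\|\zeta\|^2,\qquad\zeta\in\mathcal T,
$$
and the min-max principle gives (i).

For (ii), let $g$ be uniform on the unit sphere of $\mathcal T$. By rotational invariance, its component $g_1$ orthogonal to the queried functionals is conditionally symmetric, and $\mathbb E\|g_1\|^2\ge1-n2^{-k}\ge1/2$. Apply (5.1) to $g$ and $g-2g_1$, with $\zeta=g_1$.

For (iii), take $g_\pm=\pm\zeta$ for a unit vector $\zeta\in\mathcal T$. With probability at least $1/2$, no sample meets its support. □

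Part (i) shows that Theorem 4.4 is sharp, up to the logarithmic factor, for $C\le T\le d$. Taking $k=\lfloor c'(d/\delta)^{2/3}\rfloor$ in (ii) and $k=1$ in (iii) gives the lower bounds of Corollary 4.2.

## 6. Discussion

On convex domains, the DRM escapes the curse of dimensionality at every fixed accuracy for arbitrary $L^p$ sources with $p>2$, provided that the boundary term has bounded weight. Neither condition can be dropped, and no algorithm can remove the dependence of the exponent on $\delta$.

Some questions remain. The sample size and the number of trained weights in Theorem 4.1 are polynomial in $d$, but the fixed hidden layers are only shown to have quasi-polynomial size. We prove that they exist and do not analyze how to compute them. Theorem 4.2 concerns samples and gives no bound on the hidden layers. Finally, the upper bounds do not cover the Dirichlet limit. Theorem 5.1 shows that, in the energy norm, large penalties require more than boundedness of the boundary data.

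## Appendix A

This appendix proves Lemma 4.4. We represent $\mu$ by stochastic localization [11, 16], replace the drift by polynomials in the driving noise, and recover that noise from the path. Mikulincer and Shenfeld [20] bounded the first derivative of this noise-to-sample map; we need all its derivatives. Comparing exact and approximate drifts through relative entropy is standard, see for example [25].

Let $\mu_{t,\theta}\propto e^{\theta\cdot x-t|x|^2/2}\mu$ be a probability measure with mean $a(t,\theta)$ and covariance $\Sigma(t,\theta)=\nabla_\theta a$. By (K3), its Poincaré constant is at most
$$
P(t,\theta)=\min\big(1/t,\ \psi\|\Sigma(t,\theta)\|_{\rm op}\big)\le\psi R^2 .
$$
Let $\theta_t=tX+B_t$, where $B$ is a Brownian motion independent of $X\sim\mu$. Given the path up to time $t$, the law of $X$ is $\mu_{t,\theta_t}$. With $G(\theta)=\int v\,d\mu_{T,\theta}$, we have $K_{1/T}v(x)=\mathbb E\,G(Tx+B_T)$.

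**Lemma A.1.** *For bounded $\phi$ and $k\ge1$,*
$$
\Big|\nabla_\theta^k\int\phi\,d\mu_{t,\theta}\Big|\le k!\,P(t,\theta)^{k/2}\big(\operatorname{Var}_{\mu_{t,\theta}}\phi\big)^{1/2}.
$$

*Proof.* This is the familiar iteration of the Poincaré inequality on Appell polynomials. For a symmetric $k$-tensor $S$, put
$$
q_S(x)=S\cdot\nabla_z^k\Big(e^{z\cdot x}\Big/\int e^{z\cdot y}d\mu_{t,\theta}(y)\Big)\Big|_{z=0}.
$$
Then $q_S$ has mean zero for $k\ge1$, and $\partial_iq_S=k\,q_{S(e_i,\cdot)}$. Induction gives $\|q_S\|_{\mu_{t,\theta}}\le k!P^{k/2}|S|$. The derivative in the lemma, paired with $S$, equals $\int\phi q_S\,d\mu_{t,\theta}$. □

**Lemma A.2.** *For $0<\eta_1\le1/2$, with probability at least $1-\eta_1$,*
$$
\sup_tP(t,\theta_t)\le\Gamma_0:=64\psi\log(d/\eta_1).
$$

*Proof.* We use the usual potential argument. The covariance $\Sigma_t=\Sigma(t,\theta_t)$ satisfies $d\Sigma_t=\sum_iH_i\,dW^i_t-\Sigma_t^2dt$ [16]. Here $W$ is a Brownian motion and $H_i=\int y_i\,yy^{\top}d\mu_{t,\theta_t}$, with $y=x-a(t,\theta_t)$.

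For a unit vector $\xi$ and a symmetric matrix $S$, the Poincaré inequality gives $\operatorname{Cov}(\xi\cdot y,\,y\cdot Sy)^2\le4P\|\Sigma_t\|_{\rm op}^2|S|^2$. Hence $\sum_iH_i^2\le32\psi I$ until the first time $t_*$ at which $\|\Sigma_t\|_{\rm op}=2$.

Let $q>0$. The second derivative of $\operatorname{tr}e^{q\Sigma}$ in a direction $H$ is at most $q^2\operatorname{tr}(e^{q\Sigma}H^2)$. By Itô's formula, the drift of $\operatorname{tr}e^{q\Sigma_t}$ before $t_*$ is at most $16\psi q^2\operatorname{tr}e^{q\Sigma_t}$. Since $\Sigma_0\le I$,
$$
\mathbb P(t_*\le t)\le d\,e^{-q+16\psi q^2t}.
$$
For $t=1/\Gamma_0$ and $q=1/(32\psi t)$ the right side equals $\eta_1$. Outside this event, $P\le2\psi\le\Gamma_0$ up to time $1/\Gamma_0$. Afterwards $P\le1/t\le\Gamma_0$. □

Let $\tau=T/J\le1/(\psi R^2)$ with $J$ an integer, and put $t_j=j\tau$ and $a_j=a(t_j,\cdot)$. For $z=(z_0,\dots,z_{J-1})\in\mathbb R^{dJ}$ define
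$$
\vartheta_0=0,\qquad\vartheta_{j+1}=\vartheta_j+\tau a_j(\vartheta_j)+\sqrt\tau z_j,\qquad\Gamma(z)=\max\Big(1,\max_{j\le J}P(t_j,\vartheta_j)\Big).
$$

**Lemma A.3.** *If $U(z)$ is $G(\vartheta_J)$ or a coordinate of $a_j(\vartheta_j)$, then $|\nabla^kU|\le k!\,(C\Gamma T)^{4k}$ for $k\ge1$.*

*Proof.* For a vector-valued map $\Psi$ write $|\nabla^k\Psi|_\circ=\sup_{|\xi|=1}|\nabla^k(\xi\cdot\Psi)|$. This is an operator norm, so it is multiplicative under tensor products. Faà di Bruno's formula therefore gives
$$
|\nabla^k(\Psi_1\circ\Psi_2)|_\circ\le\sum_\pi|\nabla^{|\pi|}\Psi_1|_\circ\prod_{I\in\pi}|\nabla^{|I|}\Psi_2|_\circ ,
$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. By Lemma A.1, the $i$-th derivatives of $a_j$ and $G$ along the path have norm at most $i!\,\Gamma^i$.

Products of consecutive matrices $I+\tau\nabla a_j(\vartheta_j)$ have operator norm at most
$$
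\exp\Big(\tau\Gamma+\int_0^T\min(\Gamma,1/t)\,dt\Big)\le e^2\Gamma T .
$$
Put $y_k=\Gamma\max_j|\nabla^k\vartheta_j|_\circ$ and $D=e^2\Gamma^2T^2$. The blocks $z_j$ are orthogonal, so $y_1\le\Gamma\cdot e^2\Gamma T\sqrt T\le D$. For $k\ge2$, the discrete Duhamel formula gives
$$
y_k\le D\sum_{|\pi|\ge2}|\pi|!\prod_{I\in\pi}y_{|I|}.
$$
Let $c_k$ solve this recursion with equality, $D=1$ and $c_1=1$. Its exponential generating function $\mathsf c(x)$ satisfies $\mathsf c=x+\mathsf c^2/(1-\mathsf c)$. Thus $c_k/k!$ are the little Schröder numbers, which are at most $6^{k-1}$. Induction gives $y_k\le c_kD^{2k-1}$. One more use of the chain rule gives $|\nabla^kU|\le2c_kD^{2k-1}\le k!(6D^2)^k$. □

*Proof of Lemma 4.4.* Let $\ell_1=T+\log(d/\eta)$ and $k=\lceil C_1\ell_1\rceil$, with $C_1$ a large universal constant. Put
$$
\eta_0=2^{-k}\sqrt d,\qquad\eta_1=(\psi R^2)^{-8k},\qquad J=\lceil8R^4T^2/\eta_1^2\rceil .
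$$
Then $\log J\le C\ell_1^2$ and $\Gamma_0\le C\ell_1^3$. Let $z$ be standard Gaussian, and write $\boldsymbol\theta=(\theta_{t_j})_{j\le J}$.

*Step 1: polynomials in the noise.* Given the past, an increment of $\boldsymbol\theta$ is $\tau X+\sqrt\tau Z$ with $X\sim\mu_{t_j,\theta_{t_j}}$. Its $\chi^2$-divergence from $N(\tau a_j,\tau I)$ is
$$
\mathbb E\,e^{\tau(X-a_j)\cdot(X'-a_j)}-1\le16R^4\tau^2,
$$
where $X'$ is an independent copy of $X$. By the chain rule for relative entropy and Pinsker's inequality, the laws of $\boldsymbol\theta$ and $(\vartheta_j)$ are within $\eta_1$ in total variation. Lemma A.2 and $\Gamma\le\psi R^2$ now give $\mathbb E\Gamma^{8k}\le\Gamma_0^{8k}+2$.

For $m\ge2k$, the part of the Hermite expansion of $U$ above degree $m$ has squared norm at most $(2/m)^k\mathbb E|\nabla^kU|^2$. By Lemma A.3, this is at most $4^{-k}$ for some $m\le Ck^2(\Gamma_0T)^8\le\ell_1^C$. So there are polynomial maps $\mathsf p_j(z_0,\dots,z_{j-1})$ and $\mathsf p(z)$ of degree at most $m$ with
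$$
\mathbb E|\mathsf p_j-a_j(\vartheta_j)|^2\le\eta_0^2,\qquad\mathbb E|\mathsf p-G(\vartheta_J)|^2\le\eta_0^2 .
$$

*Step 2: recovering the noise.* Define $\widehat\vartheta_0=0$ and $\widehat\vartheta_{j+1}=\widehat\vartheta_j+\tau\mathsf p_j+\sqrt\tau z_j$. The map $z\mapsto\widehat\vartheta$ is a triangular bijection. Its inverse $\mathsf z$ is computed by the recursion
$$
z_j=\big(\widehat\vartheta_{j+1}-\widehat\vartheta_j-\tau\mathsf p_j(z_0,\dots,z_{j-1})\big)/\sqrt\tau .
$$
Summing the drift errors gives $\mathbb E|\widehat\vartheta_j-\vartheta_j|^2\le T^2\eta_0^2$. Since $a_j$ is $R^2$-Lipschitz, the relative entropy of the law of $\widehat\vartheta$ with respect to that of $\vartheta$ is
$$
\frac\tau2\sum_j\mathbb E|\mathsf p_j-a_j(\widehat\vartheta_j)|^2\le\frac T2(1+R^2T)^2\eta_0^2 .
$$
Thus $\widehat\vartheta$ and $\boldsymbol\theta$ are within $R^2T^{3/2}\eta_0+\eta_1$ in total variation.

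Let $\chi$ be a $1$-Lipschitz $C^1$ quadratic spline that is the identity on $[-1,1]$ and is bounded by $3/2$. Set $\Psi=\chi\circ\mathsf p\circ\mathsf z$. The function $G$ is bounded by $1$, and it is $1$-Lipschitz by Lemma A.1. For large $C_1$,
$$
\mathbb E|\Psi(\boldsymbol\theta)-G(\theta_T)|^2\le(1+T)^2\eta_0^2+7\big(R^2T^{3/2}\eta_0+\eta_1\big)\le\frac{\eta^2}{8T}.\tag{A.1}
$$
Each polynomial has at most $(dJ+1)^m$ monomials, so $\Psi$ is computed with $\exp(\ell_1^C)$ operations.

*Step 3: control of the gradient.* Put $\boldsymbol\theta^x=(t_jx+B_{t_j})_j$ and $w(x)=\mathbb E\Psi(\boldsymbol\theta^x)$. The Cameron–Martin formula reads
$$
w(x+y)=\mathbb E\big[\Psi(\boldsymbol\theta^x)\,e^{y\cdot B_T-T|y|^2/2}\big].
$$
It gives $|\nabla w|\le C\sqrt T$ and $\|\nabla^2w\|_{\rm op}\le CT$. Applied to $\Psi-G$ and combined with (A.1), it also gives
$$
\|w-K_{1/T}v\|_{H^1}^2\le(1+T)\,\mathbb E|\Psi(\boldsymbol\theta)-G(\theta_T)|^2\le\eta^2/4 .
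$$

*Step 4: replacing the expectation by a finite sum.* The gradient of $\Psi$ may be very large, so we evaluate $\Psi$ only at grid points. Choose a $C^1$ quadratic spline $\varpi_1$, compactly supported in $(-\frac12,\frac12)$, with $0\le\varpi_1\le1+1/d$, integral $1$ and $|\varpi_1'|\le Cd$. Let $\varpi(y)=\prod_i\varpi_1(y_i)$ and $\zeta=c\eta/(T\sqrt d)$. For $\xi$ uniform on $[0,1]^d$ and independent of $B$, define
$$
\Xi(x)=\sum_{x'\in\zeta(\xi+\mathbb Z^d)}\varpi\Big(\frac{x-x'}\zeta\Big)\Psi(\boldsymbol\theta^{x'}).
$$
At most one term is nonzero, so $|\Xi|\le5$ and $|\nabla\Xi|\le Cd^{3/2}/\zeta$. Moreover $\mathbb E\,\Xi(x)=\int\varpi(y)w(x-\zeta y)\,dy$, which is within $\eta/4$ of $w$ in $H^1$. Some realization $\phi$ of the average of $\lceil Cd^3/(\zeta\eta)^2\rceil$ independent copies of $\Xi$ is within $\eta/4$ of $\mathbb E\,\Xi$ in $H^1$. This $\phi$ satisfies both estimates of the lemma.

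It remains to count operations. On $[-R,R]^d$, each copy has the form $\prod_ib_i(x_i)\cdot\Psi(\boldsymbol\theta^{x'(x)})$. Here $b_i$ is the sum of the bumps in coordinate $i$. The coordinate $x_i'(x_i)$ is a $C^1$ quadratic spline equal to the center of each bump on its support. These splines have $O(R/\zeta)$ knots, so $\phi$ is computed with $\exp(\ell_1^C)$ operations. □
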